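# On the Worst-Case Throughput-Delay Exponent of Slowly Fading Networks and Its Attainment by Linear-Memory Scheduling

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Linear-memory randomized scheduling is known to have average delay $\mathcal O(N^5\ln^2N/r^2)$ on $N$ ON/OFF links that change state with probability $r$ per slot. We study how delay must scale under any policy. Let the links fade independently according to a fixed reversible finite-state Markov chain, run at speed $r$, with mean-to-peak rate ratio $p$. Let the input lie in a fraction $\theta<1$ of the capacity region. For every downward-closed family of feasible link sets, the delay due to fading is $\mathcal O(1/r)$ if $\theta<p$ and at most $N^{(\theta-p)/(1-p)+o(1)}/r$ otherwise. In the worst case over networks and over chains with ratio $p$, this exponent is exact, even for policies with unlimited memory and knowledge of the future. Under node-exclusive interference, the delay due to fading is $\mathcal O(1/r)$ for every $\theta<1$. A pick-and-compare policy that stores one schedule and knows the mean arrival rates meets these upper bounds, up to an additive term independent of $r$, once the input is scaled by the known efficiency factor of pick-and-compare. More generally, for bounded i.i.d. arrivals and any one-hop network and channel process, its delay is within a factor $16/\epsilon^2$, plus such an additive term, of the clairvoyant optimum for an input enlarged by $1+\epsilon$ and divided by that efficiency factor.**

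## I. INTRODUCTION

A wireless scheduler gains throughput by serving links when their channels are good. It pays in delay, because packets have to wait for those moments. When fading is slow and interference couples many links, the favorable joint states can be very rare.

The Generalized Maximum Weight Matching (GMWM) policy [1] attains the whole capacity region $\Gamma$, but solves a hard optimization problem in every slot. Pick-and-compare policies [2] need only a randomized algorithm that succeeds with some probability $\delta$. Their throughput optimal extension to fading channels stores a schedule for each joint channel state [3]. Lotfinezhad, Liang and Sousa [4] analyzed a policy, LM-RSP, that stores a single schedule. For two-state links with transition probability $r$, and an algorithm with approximation factor $1-\zeta$, they showed that it can stabilize any fraction of $\Gamma$ below

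$$\theta_0=\frac{(1-\zeta)\,\delta}{\delta+(1-\delta)r}.\tag{1}$$

Under further conditions, and with the other parameters fixed, they bounded its delay by $\mathcal O(N^5\ln^2N/(\delta^5r^2))$.

This rules out exponential delay, but it is an upper bound for one policy. It leaves two questions open:

- *How must delay grow with $N$ and with the coherence time $1/r$ when a fraction $\theta$ of the capacity region is carried?*
- *Does a policy with linear memory have to wait longer than an unrestricted one?*

We measure policies against the *fading delay* $W^*$. This is the least average delay possible when traffic arrives at a constant rate, slots can be shared among schedules, and the whole channel sequence is known in advance. It lower-bounds the delay of every policy.

*First*, we show that one change makes pick-and-compare competitive with $W^*$ on every network: divide each queue-length by its mean arrival rate. The delay at input $\mathbf a$ is then at most $16\epsilon^{-2}W^*((1+\epsilon)\mathbf a/\theta_0)$, plus a term that amounts to $4/(\delta\epsilon)$ packets per link (Theorem 1). The channel process need not be stationary or independent across links.

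*Second*, for independent and statistically identical reversible Markov links, we reduce $W^*$ to a one-slot optimization problem (Theorem 2). This leads to our main result (Theorem 3). If $p$ is the mean-to-peak rate ratio, the worst-case fading delay on $\theta\Gamma$ is $N^{\chi+o(1)}/r$, and the supremum of $\chi$ over all chains with that ratio is exactly

$$\frac{(\theta-p)^+}{1-p}.$$

For every individual chain, $\theta=p$ is the threshold between bounded and polynomially growing delay, measured in coherence times. Above the threshold we give upper and lower bounds on the exponent of an individual chain, and these do not coincide in general.

*Third*, the interference model matters. The polynomial lower bound occurs under $\kappa$-hop interference for every $\kappa\ge2$. Under node-exclusive interference ($\kappa=1$), the fading delay is $\mathcal O(1/r)$ for every $\theta<1$, uniformly over all graphs (Theorem 4).

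Section II discusses earlier work. Sections III and IV give the model and the policy. Sections V and VI state the theorems, and Section VII combines them. Section VIII concludes, and the appendices contain the proofs.

## II. RELATED WORK

The closest work is [4], from which we take the model of the randomized algorithm and the factor $\theta_0$. For an ON/OFF downlink with channels independent over time, Neely [5] proved that max-weight scheduling has delay independent of $N$. He also showed that residual packets can force linear growth in multi-rate systems. Our concern is the growth caused by slow fading under general interference.

Weighting queues by per-link constants or by head-of-line delay is classical [6]. Neely [7] compared max-weight control on arbitrary sample paths with a finite-lookahead benchmark. Theorem 1 instead bounds average delay by a multiple of the clairvoyant delay, in the resource augmentation sense of [8]. Its proof uses a time-reversed form of Loynes' construction [9] and a discrete version of Riesz's rising sun lemma.

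The one-slot problem in Theorem 2 is a fractional relative of sparsification for stochastic packing. Dughmi, Kalayci and Patel [10] showed that general set systems need not have good sparsifiers of size-independent degree. The disjoint-block set system in our lower bound is a standard example from secretary problems [11]. The inequality behind our upper bound, Lemma 3, is a form of the connection between hypercontractivity and entropy contraction found by Ahlswede and Gács [12]. We include a direct proof.

Matchings do have near-optimal sparsifiers of size-independent degree [13], [14]; see [15], [16] for recent progress. The idea that weak correlation between nodes is the property to establish comes from this literature. We obtain it from hard-core distributions with prescribed marginals, studied without fading by Kahn and Kayll [17], and from the path-switching argument of monomer-dimer theory [18]. What we claim here is the consequence for delay.

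## III. SYSTEM MODEL

### A. Queueing

There are $N$ one-hop flows, a finite set $\mathcal I$ of schedules, and a finite set of channel states. In state $\mathbf s$, schedule $\mathbf I$ offers the rates $\mathbf D(\mathbf s,\mathbf I)\in[0,1]^N$. We write $\mathbf D(t)=\mathbf D(\mathbf s(t),\mathbf I(t))$.

The arrival vectors $\mathbf A(t)\in[0,1]^N$ are i.i.d. over time and independent of the channel process. Their mean $\mathbf a$ has positive entries. Queues start empty and evolve by

$$X_l(t+1)=X_l(t)-S_l(t)+A_l(t),\qquad S_l(t)=\min(X_l(t),D_l(t)).$$

For a non-negative vector, $|\cdot|$ denotes the sum of its entries. In accordance with Little's theorem, the average delay is defined as

$$W=\frac1{|\mathbf a|}\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|\mathbf X(t)|.$$

Let $\mathcal C(\mathbf s)$ be the set of non-negative vectors dominated by a convex combination of the vectors $\mathbf D(\mathbf s,\mathbf I)$, $\mathbf I\in\mathcal I$.

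### B. Channel State Process

In Sections IV and V we assume only that, for some $r\in[0,1]$ and all $t$ and $\mathbf I$,

$$\mathbb E[\mathbf D(\mathbf s(t+1),\mathbf I)\mid \mathbf s(0),\dots,\mathbf s(t)]\ge(1-r)\,\mathbf D(\mathbf s(t),\mathbf I).\tag{2}$$

Every process satisfies (2) with $r=1$.

Sections VI and VII use the following *Markovian model*. Fix a finite set of rates $\mathcal R\subset[0,1]$ that contains $1$ and at least one other value. Fix an irreducible reversible transition matrix $P$ on $\mathcal R$. Let $\pi$ be its stationary law, $\gamma\in(0,2]$ its spectral gap, and

$$p=\sum_{x\in\mathcal R}x\,\pi(x).$$

The link states $s_l(t)$ are independent stationary chains with transition matrix $(1-r)\mathrm{Id}+rP$, where $0<r\le1/2$. A *network* is a downward-closed family $\mathcal I\subset\{0,1\}^N$ that contains all singletons, and $D_l(\mathbf s,\mathbf I)=s_lI_l$. Condition (2) holds with the same $r$.

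The *symmetric ON/OFF channel* of [4] has $\mathcal R=\{0,1\}$, and $P$ exchanges the two states, so $p=1/2$.

In the *$\kappa$-hop model*, the links are distinct edges of a simple graph. Two links conflict when some endpoint of one is at distance less than $\kappa$ from some endpoint of the other.

## IV. SCHEDULING POLICY

### A. The Randomized Algorithm

As in [4], the policy calls an algorithm $A$ once per slot. Each call uses fresh randomness, independent of channels and arrivals.

**Property 1.** *There are $\zeta\in[0,1)$ and $\delta\in(0,1]$ such that, for all $\mathbf w\ge0$ and $\mathbf s$, the schedule $\mathbf I^r$ returned by $A$ satisfies*

$$\mathbf w\cdot\mathbf D(\mathbf s,\mathbf I^r)\ge(1-\zeta)\max_{\mathbf I}\mathbf w\cdot\mathbf D(\mathbf s,\mathbf I)$$

*with probability at least $\delta$.*

### B. Operation and Memory

In slot $t$, the *normalized linear-memory policy* (NLM) does the following.

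- It sets $w_l(t)=X_l(t)/a_l$ and calls $A$ on $(\mathbf w(t),\mathbf s(t))$.
- It uses whichever of the candidate and $\mathbf I(t-1)$ has the larger value of $\mathbf w(t)\cdot\mathbf D(\mathbf s(t),\cdot)$.

The initial schedule is arbitrary. The policy stores one schedule and the $N$ constants $a_l$. It needs no knowledge of the channel statistics, of $\zeta$, or of $\delta$.

## V. NLM DELAY PERFORMANCE

### A. Key Definitions

A *plan* is a sequence $\boldsymbol\mu(t)\in\mathcal C(\mathbf s(t))$ that may depend on the entire channel sequence. Its backlog at input $\mathbf a$ is given by

$$\mathbf Z(0)=0,\qquad \mathbf Z(t+1)=(\mathbf Z(t)+\mathbf a-\boldsymbol\mu(t))^+.\tag{3}$$

The *fading delay* is

$$W^*(\mathbf a)=\frac1{|\mathbf a|}\inf_{\text{plans}}\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|\mathbf Z(t)|.$$

**Fact 1.** *Every policy, causal or not, has delay at least $W^*(\mathbf a)$.*

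To see this, let $\boldsymbol\mu(t)$ and $\mathbf x(t)$ be the conditional means of $\mathbf D(t)$ and $\mathbf X(t)$ given the channel sequence. Then $\boldsymbol\mu$ is a plan and $\mathbf x(t+1)\ge(\mathbf x(t)+\mathbf a-\boldsymbol\mu(t))^+$. Hence $\mathbf x(t)\ge\mathbf Z(t)$ by induction.

### B. Theorem on Competitiveness

**Theorem 1.** *Assume (2) and Property 1, and let $\theta_0$ be given by (1). For every $\epsilon\in(0,1]$,*

$$W_{\rm NLM}(\mathbf a)\le\frac{16}{\epsilon^2}\,W^*\!\Big(\frac{1+\epsilon}{\theta_0}\,\mathbf a\Big)+\frac{4N}{\delta\epsilon|\mathbf a|}.$$

*Proof.* See the appendix. $\square$

The multiplicative factor does not depend on the network or the channel. If $A$ is exact, then $\theta_0=1$ for every channel process. If $\zeta=0$ and $\delta$ is fixed, then $\theta_0\to1$ as $r\to0$.

Rough knowledge of $\mathbf a$ is enough. With weights $c_lX_l/a_l$, where $1\le c_l\le K$, the same proof gives $K$ times the stated bound.

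## VI. FADING DELAY FOR MARKOVIAN CHANNELS

### A. Reduction to One Slot

From here on, $\mathbf s$ has law $\pi^N$. A *rule* is a function $\boldsymbol\mu(\mathbf s)\in\mathcal C(\mathbf s)$. The capacity region $\Gamma$ is the set of means $\mathbb E\boldsymbol\mu(\mathbf s)$ of rules. Define the *burstiness*

$$B(\mathbf a)=\min\Big\{\sum_l\max_{\mathbf s}\mu_l(\mathbf s):\ \boldsymbol\mu\text{ a rule},\ \mathbb E\boldsymbol\mu\ge\mathbf a\Big\},$$

which is infinite outside $\Gamma$. The ratio $B(\mathbf a)/|\mathbf a|$ measures how strongly the service of a typical link must be concentrated on a few channel states.

**Theorem 2.** *In the Markovian model, for every network and every $\epsilon\in(0,1)$,*

$$\frac{\epsilon^2}{9r}\Big(\frac{B((1-\epsilon)\mathbf a)}{|\mathbf a|}-1\Big)\le W^*(\mathbf a)\le\frac{3}{\gamma\epsilon r}\cdot\frac{B((1+\epsilon)\mathbf a)}{|\mathbf a|}.$$

*Proof.* See the appendix. $\square$

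Since $B\le N$ on $\Gamma$, the fading delay at a fixed load below capacity is at most linear in the coherence time.

### B. Theorem on the Throughput-Delay Exponent

Let $\chi_P(\theta)$ be the infimum of those $\sigma\ge0$ for which some constant $C$ satisfies

$$W^*(\mathbf a)\le CN^\sigma/r\tag{4}$$

for all $N$, all networks, all $r\le1/2$ and all $\mathbf a\in\theta\Gamma$. Let

$$\Lambda(x)=\sup_z\,(zx-\ln\mathbb Ee^{zs_1})$$

be the Cramér function of one link. It is continuous and strictly increasing on $[p,1]$, with $\Lambda(p)=0$ and $\Lambda(1)=\ln(1/\pi(1))$.

A *$\rho$-noisy copy* $\mathbf s'$ of $\mathbf s$ keeps each coordinate independently with probability $\rho$ and otherwise redraws it from $\pi$. The pair $(\mathbf s,\mathbf s')$ is exchangeable. Let $\Gamma_\rho$ be the capacity region of a scheduler that sees only $\mathbf s'$. It consists of the vectors

$$a_l=\mathbb E[s_lx_l(\mathbf s')]=\mathbb E\big[(\rho s'_l+(1-\rho)p)\,x_l(\mathbf s')\big],\qquad\mathbf x(\cdot)\in\operatorname{conv}\mathcal I.\tag{5}$$

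**Theorem 3.** *In the Markovian model, the following hold.*

(a) *If $\theta<p$, then (4) holds on $\theta\Gamma$ with $\sigma=0$.*

(b) *If $p\le\theta<1$, then*

$$\frac{\Lambda(\theta)}{\Lambda(1)}\le\chi_P(\theta)\le\frac{\theta-p}{1-p}.$$

(c) *For $0<p<\theta<1$, the supremum of $\chi_P(\theta)$ over all chains with mean $p$ equals $(\theta-p)/(1-p)$. Two-state chains suffice to approach it.*

(d) *For the symmetric ON/OFF channel and $1/2<\theta<1$, we have $1-h_2(\theta)\le\chi_P(\theta)\le(2\theta-1)^2$, where $h_2$ is binary entropy in bits. For $0<\rho<1$, the exponent of $\Gamma_\rho$ is exactly $\rho^2$: if $\sigma>\rho^2$, then (4) holds on $(1-\epsilon)\Gamma_\rho$ for every $\epsilon\in(0,1)$, and if $\sigma<\rho^2$, it fails for some such $\epsilon$.*

*Each lower bound holds for all $r\le1/2$ simultaneously, on networks that can be realized in the $\kappa$-hop model for any $\kappa\ge2$.*

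*Proof.* See the appendix. $\square$

The upper bound has a simple interpretation. Scheduling from a $\rho$-noisy copy of the channel retains a fraction $p+\rho(1-p)$ of the throughput. It also spreads out each link's service: an event of probability $1/K$ is blurred over states of total probability about $K^{-\rho}$ or more. Part (c) says that in the worst case no other method trades throughput for delay at a better exponent.

### C. Node-Exclusive Interference

**Theorem 4.** *In the Markovian model with node-exclusive interference, there is a constant $C_P$, depending only on $P$, such that for every graph, every $\epsilon\in(0,1)$ and every $\mathbf a\in(1-\epsilon)\Gamma$,*

$$W^*(\mathbf a)\le\frac{C_P}{\epsilon^3r}.$$

*Proof.* See the appendix. $\square$

If $0\in\mathcal R$, the order $1/r$ is necessary. A queue holds everything that has arrived during the current outage of its link, which gives $W^*\ge\pi(0)/r$.

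## VII. JOINT THROUGHPUT-DELAY PERFORMANCE

Apply Theorem 3 or 4 at a fraction slightly above $\theta$, and then Theorem 1. This gives the following.

**Corollary 1.** *In the Markovian model, let $\theta<1$ and $\sigma>(\theta-p)^+/(1-p)$. There is $C=C(P,\theta,\sigma)$ such that, for every network and every $\mathbf a\in\theta\theta_0\Gamma$,*

$$W_{\rm NLM}(\mathbf a)\le C\Big(\frac{N^\sigma}{r}+\frac{N}{\delta|\mathbf a|}\Big).$$

*One may take $\sigma=0$ if $\theta<p$ or if the interference is node-exclusive.*

Suppose $\zeta=0$, and either $\delta=1$ or $r/\delta$ is small enough. Then $\theta_0$ can be absorbed into a slightly larger $\theta$, and the bound holds on all of $\theta\Gamma$. By Fact 1 and Theorem 3(c), additional memory or foresight cannot improve the worst-case exponent.

The second term is also nearly necessary in general networks, and for the same inputs.

**Proposition 1.** *The networks and inputs that prove the lower bounds of Theorem 3 have $|\mathbf a|=\Theta(\ln N)$. With independent Bernoulli arrivals, every policy has delay $\Omega(N/\ln N)$ on them.*

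Finally, the normalization cannot be dropped. Without it, the exponent is at least $1$ at every load, even with exact optimization.

**Proposition 2.** *Consider the symmetric ON/OFF channel and any $\theta\in(0,1)$. There is $c>0$ such that, for all large even $N$, some network with constant-rate input $\mathbf a\in\theta\Gamma$ has GMWM delay at least $cN/r$ for all $r\le1/2$.*

## VIII. CONCLUSION

For independent Markov fading with mean-to-peak ratio $p$, throughput beyond the fraction $p$ can cost a polynomial number of coherence times. The worst-case exponent rises linearly from $0$ to $1$ as the fraction rises from $p$ to $1$. Node-exclusive networks avoid this cost. Within its guaranteed region, a rate-normalized policy with one stored schedule meets the upper bounds, apart from a term that does not depend on the coherence time.

We have not determined $\chi_P(\theta)$ for an individual chain. For example, it lies between $0.53$ and $0.64$ for the symmetric ON/OFF channel at $\theta=0.9$. The best powers of $1/\epsilon$ in Theorems 1 and 4 also remain open.

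## APPENDIX
## PROOFS OF THE THEOREMS AND PROPOSITIONS

The lemmas used here are proved in the second appendix.

*Proof of Theorem 1.* Put $\mathbf b=(1+\epsilon)\mathbf a/\theta_0$ and $g=\epsilon/(2+2\epsilon)\ge\epsilon/4$. Then $(1+\epsilon/2)\mathbf a=\theta_0(1-g)\mathbf b$.

Take any plan $\boldsymbol\mu$, and let $\mathbf Z$ be its backlog at input $\mathbf b$. By (3), $\mu_l(k)\ge b_l+Z_l(k)-Z_l(k+1)$. Hence the process $R_l$ of Lemma 1 satisfies

$$R_l(t)\le\theta_0\Big[\max_{t\le u\le T}\big(Z_l(u)-gb_l(u-t)\big)-Z_l(t)\Big].$$

Lemmas 1 and 2 now give

$$\frac\epsilon2\sum_{t<T}\mathbb E|\mathbf X(t)|\le\frac{4\theta_0}{\epsilon}\sum_{t\le T}\mathbb E|\mathbf Z(t)|+\frac{2NT}{\delta}.$$

Divide by $\epsilon T|\mathbf a|/2$, let $T\to\infty$, and take the infimum over plans. The theorem follows from $\theta_0|\mathbf b|\le2|\mathbf a|$. $\square$

*Proof of the upper bound in Theorem 2.* We may assume $B((1+\epsilon)\mathbf a)<\infty$. Take an optimal rule, scale its coordinates down so that its mean is exactly $(1+\epsilon)\mathbf a$, and use the plan $\boldsymbol\mu(\mathbf s(t))$.

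Fix a link and drop its index. Let $b=\max\mu$ and $\lambda=(1+\epsilon)a$. Both $f=\mu-\lambda$ and $\xi=a-\mu$ have second moment at most $\mathbb E\mu^2\le b\lambda$.

Since $r\le1/2$, the one-link transition matrix has eigenvalues in $[0,1]$. The joint transition matrix $\mathbf P$ is therefore reversible with spectral gap $r\gamma\le1$. Thus $g-\mathbf Pg=f$ has a solution with $\|g\|_2\le\sqrt{b\lambda}/(r\gamma)$. Write $g_t=g(\mathbf s(t))$, and similarly for $f$ and $\xi$. By the Markov property and summation by parts,

$$\sum_{t<T}\mathbb E[Z(t)f_t]=\sum_{t<T}\mathbb E[Z(t)(g_t-g_{t+1})]=\sum_{t<T}\mathbb E[(Z(t+1)-Z(t))g_{t+1}]-\mathbb E[Z(T)g_T].$$

As $|Z(t+1)-Z(t)|\le|\xi_t|$, each term of the last sum is at most $b\lambda/(r\gamma)$ in absolute value. Now sum the inequality

$$Z(t+1)^2\le Z(t)^2-2\epsilon aZ(t)-2Z(t)f_t+\xi_t^2$$

and use $2Z(T)g_T-Z(T)^2\le g_T^2$. We obtain

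$$2\epsilon a\sum_{t<T}\mathbb EZ(t)\le\|g\|_2^2+\frac{3Tb\lambda}{r\gamma}.$$

The average backlog of the link is therefore at most $3b/(\gamma\epsilon r)$. Sum over the links. $\square$

*Proof of the lower bound in Theorem 2.* We convert a plan with small backlog into a rule with small peaks. Assume $W^*(\mathbf a)<\infty$ and fix $Q>|\mathbf a|W^*(\mathbf a)$. Put $\alpha=\epsilon/3$ and $h=\lceil\alpha/r\rceil$. There is a plan such that, for all large multiples $T$ of $h$, the numbers

$$q_l=\frac1T\sum_{t\le T}\mathbb EZ_l(t)$$

sum to at most $Q$. Put $L_l=q_l/(\alpha a_l)$.

The cumulative service $G_l(t)=a_lt-Z_l(t)$ has increments in $[0,\mu_l(t)]$. Label the traffic of link $l$ by $x\in(0,a_lT]$. Say that $x$ *waits* at time $t$ if $G_l(t)<x\le a_lt$. Call $x$ *late* if it waits at more than $L_l$ of the times $0,\dots,T$. By Markov's inequality, the late traffic has expected measure at most $\alpha a_lT$. This also holds if $q_l=0$.

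If $x$ is not late and $x>G_l(t)$ for some $t\le T$, then $x>a_l(t-L_l)$. Otherwise it would wait at all $\lfloor L_l\rfloor+1$ integer times in $[t-L_l,t]$. This has two consequences:

- At most $a_l(h+L_l)$ non-late traffic is served in any $h$ consecutive slots before $T$.
- At most $a_lL_l\le Q/\alpha$ non-late traffic remains at time $T$. For large $T$, this is at most $\alpha a_lT$.

Split the first $T$ slots into windows of length $h$ and choose one uniformly at random. Let $hy_l$ be the non-late traffic of link $l$ served in that window. Then

$$y_l\le a_l+rq_l/\alpha^2,\qquad\mathbb Ey_l\ge(1-2\alpha)a_l.$$

Let $\hat s_l$ be the largest rate of link $l$ in the window, so that $\mathbf y\in\mathcal C(\hat{\mathbf s})$. The $\hat s_l$ are i.i.d. A link enters a state $x$ at a given step with probability at most $r\pi(x)$. Their common law therefore satisfies

$$\hat\pi(x)\le(1+(h-1)r)\,\pi(x)\le(1+\alpha)\pi(x).$$

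Independently for each link, keep $s_l=\hat s_l$ and $y'_l=y_l$ with probability $1/(1+\alpha)$. Otherwise draw $s_l$ from the law $((1+\alpha)\pi-\hat\pi)/\alpha$ and set $y'_l=0$. Then $\mathbf s$ has law $\pi^N$ and $\mathbf y'\in\mathcal C(\mathbf s)$.

Hence $\mathbb E[\mathbf y'\mid\mathbf s]$ is a rule. Its mean is at least $(1-3\alpha)\mathbf a$, and its peaks sum to at most $|\mathbf a|+rQ/\alpha^2$. Let $Q$ decrease to $|\mathbf a|W^*(\mathbf a)$. $\square$

*Proof of the upper bounds in Theorem 3.* If $\mathbf a/p\in\operatorname{conv}\mathcal I$, the rule $\mu_l=s_la_l/p$ shows that

$$B(\mathbf a)\le|\mathbf a|/p.\tag{6}$$

This applies whenever $\mathbf a\in p\Gamma$ or $|\mathbf a|\le p$. Together with Theorem 2, it proves (a).

For a law $q$ on $\mathcal R$, let $d(q)$ be its relative entropy with respect to $\pi$, and put $q_\rho=\rho q+(1-\rho)\pi$. Define

$$\eta(\rho)=\sup_{q\ne\pi}\,d(q_\rho)/d(q).\tag{7}$$

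We claim that, for $\rho<1$, $\eta(\rho)<\sigma\le1$ and $\epsilon\in(0,1)$, there is $C=C(\pi,\rho,\sigma,\epsilon)$ such that

$$B((1-\epsilon)\mathbf a)\le CN^\sigma|\mathbf a|\qquad\text{for all }\mathbf a\in\Gamma_\rho.\tag{8}$$

By (6), we may assume $|\mathbf a|\ge p$. Write $\mathbf a$ as in (5), and let $\bar x_l=\mathbb Ex_l$. Then $a_l\ge(1-\rho)p\bar x_l$. Put $T_\rho f(\mathbf s)=\mathbb E[f(\mathbf s')\mid\mathbf s]$ and consider

$$\mu_l(\mathbf s)=s_l\min\big(T_\rho x_l(\mathbf s),\,K\bar x_l^{\,1-\sigma}\big).$$

This is a rule because $T_\rho\mathbf x(\mathbf s)\in\operatorname{conv}\mathcal I$. Without the truncation, its mean would be $\mathbf a$. With $\nu$ as in Lemma 3, the truncation costs link $l$ at most

$$\frac{\mathbb E[(T_\rho x_l)^{1+\nu}]}{(K\bar x_l^{\,1-\sigma})^\nu}\le K^{-\nu}\bar x_l.$$

This is at most $\epsilon a_l$ when $K^{-\nu}=\epsilon(1-\rho)p$. By concavity, the peaks sum to at most a constant times

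$$\sum_la_l^{1-\sigma}\le N^\sigma|\mathbf a|^{1-\sigma}\le(N/p)^\sigma|\mathbf a|.$$

This proves (8). By Theorem 2, (4) then holds on $(1-\epsilon)\Gamma_\rho$ for every $\epsilon\in(0,1)$ and every $\sigma>\eta(\rho)$.

Since $s'_l\le1$, (5) gives $(p+\rho(1-p))\Gamma\subset\Gamma_\rho$. Convexity of $d$ gives $\eta(\rho)\le\rho$. Taking $\rho$ slightly above $(\theta-p)/(1-p)$ proves the upper bound in (b).

For the symmetric ON/OFF channel, the law with $q(1)=(1+u)/2$ has

$$d(q)=\Lambda\Big(\frac{1+u}2\Big)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}.\tag{9}$$

Hence $\eta(\rho)=\rho^2$, which proves both upper bounds in (d). $\square$

*Proof of the lower bounds in Theorem 3.* Fix $p<x<y\le1$. Take $m$ disjoint blocks of $k$ links each, where

$$m=\big\lceil k/\Pr(s_1+\dots+s_k\ge yk)\big\rceil.$$

A set of links is feasible if it lies in one block. By Cramér's theorem, $N=km$ satisfies $\ln N=k\Lambda(y)+o(k)$.

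To realize this network in the $\kappa$-hop model, make the links disjoint edges $u_lv_l$. For links $l,l'$ in different blocks, join $u_l$ to $u_{l'}$ by a new path of $\kappa-1$ edges that carries no flow. Links in the same block are then at distance at least $2(\kappa-1)\ge\kappa$.

Let $\mathbf a$ be uniform with $|\mathbf a|=xk$. Choose $x'\in(p,x)$ and $\epsilon>0$ with $(1-\epsilon)x>x'$. Call a block *good* if its rates sum to at least $x'k$. By Chernoff's bound, this has probability at most $e^{-k\Lambda(x')}$.

In any state, a rule gives total service at most $x'k$ to the blocks that are not good. Therefore

$$|\mathbb E\boldsymbol\mu|\le x'k+e^{-k\Lambda(x')}\sum_l\max_{\mathbf s}\mu_l(\mathbf s).$$

It follows that $B((1-\epsilon)\mathbf a)\ge((1-\epsilon)x-x')\,k\,e^{k\Lambda(x')}$. Since $x'$ can be taken close to $x$, Theorem 2 shows that for every $\sigma<\Lambda(x)/\Lambda(y)$ and all large $k$,

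$$W^*(\mathbf a)\ge N^\sigma/r\qquad\text{for all }r\le1/2.\tag{10}$$

With probability at least $1-e^{-k}$, some block has total rate at least $yk$. Activating a uniformly chosen such block shows that $\Gamma$ contains the uniform vector of total rate $(1-e^{-k})yk$. Take $y=1$ and $x$ slightly below $\theta$. Then $\mathbf a\in\theta\Gamma$ for large $k$, and (10) proves (b). The case $\theta=p$ is trivial.

For (c), let the rate be $1$ with probability $\alpha<p$, and $\beta=(p-\alpha)/(1-\alpha)$ otherwise. The mean is $p$. With $q=(\theta-\beta)/(1-\beta)$, we have

$$\Lambda(\theta)\ge q\ln(1/\alpha)-\ln2,\qquad\Lambda(1)=\ln(1/\alpha).$$

As $\alpha\to0$, $q$ tends to $(\theta-p)/(1-p)$. Together with (b), this proves (c).

For (d), note first that $\Lambda(\theta)/\Lambda(1)=1-h_2(\theta)$. Next, choose the block from a noisy copy of the channel. By (5), $\Gamma_\rho$ contains the uniform vector of total rate $(1-e^{-k})y_\rho k$, where $y_\rho=\frac12+\rho(y-\frac12)$. By (9), $\Lambda(y_\rho)/\Lambda(y)\to\rho^2$ as $y\downarrow\frac12$. Apply (10) with $x$ slightly below $y_\rho$. $\square$

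*Proof of Theorem 4.* Let $\pi_{\min}=\min_x\pi(x)$, and let $x_{\min}$ be the least positive rate. We show that, for $\mathbf a\in(1-\epsilon)\Gamma$,

$$B(\mathbf a)\le\Big(\frac1{\pi_{\min}}+\frac{10}{x_{\min}}\Big)\frac{|\mathbf a|}{\epsilon^2}.\tag{11}$$

The theorem then follows from Theorem 2, since $(1+\epsilon/2)\mathbf a\in(1-\epsilon/2)\Gamma$.

Take a state-dependent random matching that delivers $\mathbf a/(1-\epsilon)$ and never uses a link of rate zero. Replace it by the empty matching with probability $\epsilon$. Let $\tau_{e,x}$ be the resulting probability that link $e$ is used and has rate $x$. Then

$$\sum_xx\,\tau_{e,x}=a_e,\qquad\sum_{e\ni u}\sum_x\tau_{e,x}\le1-\epsilon\quad\text{for every node }u.\tag{12}$$

We first reproduce $\boldsymbol\tau$ by a hard-core distribution. Let $J$ be the support of $\boldsymbol\tau$, and let $\mathcal M(\mathbf s)$ be the set of matchings all of whose links satisfy $(e,s_e)\in J$. The vectors $(\Pr(e\in M,s_e=x))_{(e,x)\in J}$, over all random $M\in\mathcal M(\mathbf s)$, form a convex downward-closed set $\mathcal T\subset\mathbb R_+^J$. This set contains $\boldsymbol\tau/(1-\epsilon)$, so $\boldsymbol\tau$ is an interior point. Consequently

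$$F(\mathbf y)=\mathbb E\ln\sum_{M\in\mathcal M(\mathbf s)}\exp\Big(\sum_{e\in M}y_{e,s_e}\Big)-\boldsymbol\tau\cdot\mathbf y\ \ge\ \max_{\boldsymbol\tau'\in\mathcal T}(\boldsymbol\tau'-\boldsymbol\tau)\cdot\mathbf y$$

tends to infinity with $\|\mathbf y\|$ and has a minimizer $\mathbf y$.

Set $z_{e,x}=\exp(y_{e,x})$ on $J$ and $z_{e,x}=0$ elsewhere. Given $\mathbf s$, draw a matching $M$ with probability proportional to $\prod_{e\in M}z_{e,s_e}$. The equation $\nabla F=0$ says that $\Pr(e\in M,s_e=x)=\tau_{e,x}$. With $m_e(\mathbf s)=\Pr(e\in M\mid\mathbf s)$, the rule $\mu_e=s_em_e$ therefore has mean $\mathbf a$.

We now bound its peaks. Let $Y_u$ indicate that $M$ covers $u$. For $e=uv$, put

$$\phi_e(\mathbf s)=\Pr(Y_u=Y_v=0\mid\mathbf s,\ e\notin M).$$

This does not depend on $s_e$, and $\mathbb E\phi_e\ge\Pr(Y_u=Y_v=0)$. Writing $z=z_{e,s_e}$, we have $m_e=z\phi_e/(1+z\phi_e)$, so

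$$\phi_e\frac z{1+z}\le m_e\le\frac z{1+z}.$$

Thus $\max\mu_e\le b_e$, where $b_e=\max_x\,xz_{e,x}/(1+z_{e,x})\le1$. For the maximizing $x$,

$$a_e\ge x\,\tau_{e,x}\ge\pi_{\min}\,b_e\Pr(Y_u=Y_v=0).$$

By (12), the last probability is at least $\epsilon^2-|\operatorname{Cov}(Y_u,Y_v)|$. Hence

$$\epsilon^2b_e\le a_e/\pi_{\min}+|\operatorname{Cov}(Y_u,Y_v)|.$$

Distinct links are distinct unordered pairs of nodes. By Lemma 4, the covariances therefore sum to at most $10\,\mathbb E|M|\le10|\mathbf a|/x_{\min}$. This proves (11). $\square$

*Proof of Proposition 1.* In the block network, $|\mathbf a|=xk$, $k=\Theta(\ln N)$ and $m=N/k$. Let $L=\lfloor m/48\rfloor$, with $m\ge48$.

Given a packet, the expected number of other packets that reach its block within $L$ slots before or after it is at most $(2L+1)xk/m\le xk/16$. Call the packet *crowded* if there are at least $xk/4$ of them. This has probability at most $1/4$.

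The packets of age at most $L$ that receive service in one slot lie in one block and arrived within $L$ slots of one another. If one of them is not crowded, they number at most $xk/4+1$. Uncrowded traffic arrives at rate at least $3xk/4$. So traffic of rate at least $xk/2-1$ waits at least $L$ slots, and the delay is at least $L/4$ for large $k$. $\square$

*Proof of Proposition 2.* Put $n=N/2$ and $\alpha=\theta/4$. Take $n$ mutually compatible *heavy* links, each with input $\alpha$. Add $n$ *light* links, each with input $\alpha/n$ and in conflict with every other link. Giving half of the time to each group shows that $\mathbf a\in\theta\Gamma$.

Let $H(t)=\sum_{j\text{ heavy}}s_j(t)X_j(t)$. GMWM serves a light link $l$ only if $X_l(t)\ge H(t)$.

Let $J=\lceil1/r\rceil$ and $t\ge2J$. For $0\le i\le\alpha J/2$, consider the event that a given heavy link is ON in slots $t-i,\dots,t$ and OFF in the preceding $J$ slots. These events are disjoint, and each has probability at least $\frac r2(1-r)^{2J}\ge r/128$. Their union has probability at least $\alpha/256$. On it, the link contributes at least $\alpha J/2$ to $H(t)$.

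The unions are independent across links. Hence there are $c_1,c_2>0$, depending only on $\theta$, such that $\Pr(H(t)<y)\le e^{-c_2n}$ with $y=c_1n/r$.

For a light link $l$ and large $n$, the bounded process $\phi(t)=\min(X_l(t),y-1)$ satisfies

$$\phi(t+1)-\phi(t)\ge\frac\alpha n\mathbf 1_{X_l(t+1)\le y-1}-\mathbf 1_{H(t)<y}.$$

The long-run expected fraction of slots with $X_l\le y-1$ is therefore at most $ne^{-c_2n}/\alpha\le1/2$. The average total backlog is at least $n(y-1)/2$, while $|\mathbf a|=\alpha(n+1)$. $\square$

## APPENDIX
## LEMMAS

**Lemma 1.** *Under the assumptions of Theorem 1, let $\boldsymbol\mu$ be a plan, and for $0\le t\le T$ let*

$$R_l(t)=\max_{t\le u\le T}\sum_{k=t}^{u-1}\big((1+\epsilon/2)a_l-\theta_0\mu_l(k)\big).$$

*Then NLM satisfies*

$$\frac\epsilon2\sum_{t<T}\mathbb E|\mathbf X(t)|\le\sum_{t<T}\mathbb E|\mathbf R(t)|+\frac{2NT}\delta.$$

*Proof.* Let $u_t=\mathbf w(t)\cdot\mathbf D(t)$ and $m_t=\max_{\mathbf I}\mathbf w(t)\cdot\mathbf D(\mathbf s(t),\mathbf I)$. Let $U$, $M$ and $Q$ be the sums over $t<T$ of $\mathbb Eu_t$, $\mathbb Em_t$ and $\mathbb E|\mathbf X(t)|$. Since the queues start empty, $\sum_{t<T}\mathbb ES_l(t)\le a_lT$ and $\mathbb Eu_{T-1}\le NT$.

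Considering the cases $X_l\ge D_l$ and $X_l<D_l$ shows that $(X_l-S_l)^2\le X_l^2-2X_lD_l+2S_l$. Hence

$$X_l(t+1)^2\le X_l(t)^2+2X_l(t)(A_l(t)-D_l(t))+A_l(t)+2S_l(t).$$

Dividing by $2a_l$, taking expectations and summing gives

$$U\le Q+\tfrac32NT.\tag{13}$$

For $t\ge1$, Property 1 and the comparison step give

$$\mathbb Eu_t\ge\delta(1-\zeta)\mathbb Em_t+(1-\delta)\,\mathbb E[\mathbf w(t)\cdot\mathbf D(\mathbf s(t),\mathbf I(t-1))].$$

The pair $(\mathbf w(t),\mathbf I(t-1))$ depends only on the channel states before slot $t$ and on randomness independent of the channel. By (2), the last expectation is at least $(1-r)\mathbb E[\mathbf w(t)\cdot\mathbf D(t-1)]$. Moreover,

$$\mathbf w(t)\cdot\mathbf D(t-1)\ge u_{t-1}-\sum_lS_l(t-1)/a_l.$$

Put $\delta'=\delta+(1-\delta)r$. Summing over $t$, with $u_0=m_0=0$, yields

$$U\ge\delta(1-\zeta)M+(1-\delta')(U-2NT).$$

Together with (13) and $\delta'\ge\delta$, this gives

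$$\theta_0M\le Q+2NT/\delta.\tag{14}$$

It remains to bound $M$ from below. We have $m_t\ge\mathbf w(t)\cdot\boldsymbol\mu(t)$ on every sample path. Also $R_l\ge0$, $R_l(T)=0$, and

$$(1+\epsilon/2)a_l-\theta_0\mu_l(t)\le R_l(t)-R_l(t+1).$$

Multiply by $w_l(t)$, sum over $l$ and $t$, and sum by parts:

$$(1+\epsilon/2)Q-\theta_0M\le\sum_l\sum_{t=1}^{T-1}\mathbb E\big[R_l(t)(w_l(t)-w_l(t-1))\big]\le\sum_l\sum_{t=1}^{T-1}\mathbb E\Big[R_l(t)\frac{A_l(t-1)}{a_l}\Big].$$

The process $\mathbf R$ is a function of the channel sequence, so it is independent of the arrivals. The right side is thus at most $\sum_{t<T}\mathbb E|\mathbf R(t)|$. Adding (14) completes the proof. $\square$

**Lemma 2.** *Let $Z(0)=0$ and $0\le Z(t+1)\le Z(t)+b$, with $b>0$. For $g\in(0,1]$, let $F(t)=\max_{t\le u\le T}(Z(u)-gb(u-t))$. Then*

$$\sum_{t=0}^T(F(t)-Z(t))\le\frac1g\sum_{t=0}^TZ(t).$$

*Proof.* Fix a level $y\ge0$. If $F(t)>y$, a maximizing $u$ lies in a maximal run $[t_0,t_1]$ of times in $[0,T]$ at which $Z>y$. Let $L=t_1-t_0+1$. Since $Z(t_0-1)\le y$,

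$$gb(u-t)<Z(u)-y\le b(u-t_0+1).$$

It follows that $0\le t_1-t<L/g$. A run of length $L$ therefore accounts for at most $\lceil L/g\rceil\le(1+1/g)L$ values of $t$. Hence

$$\#\{t:F(t)>y\}\le(1+1/g)\,\#\{t:Z(t)>y\}.$$

Integrate over $y$. $\square$

**Lemma 3.** *Let $0\le\rho<1$ and $\eta(\rho)<\sigma\le1$, with $\eta$ as in (7). There is $\nu=\nu(\pi,\rho,\sigma)>0$ such that, for all $N$ and all $f:\mathcal R^N\to[0,1]$,*

$$\mathbb E[(T_\rho f)^{1+\nu}]\le(\mathbb Ef)^{1+\nu(1-\sigma)}.$$

*Proof.* We begin with one coordinate. Let $x'$ have law $q$, and let $x$ be a $\rho$-noisy copy of it. Put

$$\xi=\ln\frac{q_\rho(x)}{\pi(x)}-\sigma\ln\frac{q(x')}{\pi(x')}.$$

Then $\mathbb E\xi\le-(\sigma-\eta(\rho))\,d(q)$.

We also have $\mathbb E[\xi^2e^{|\xi|/2}]\le Cd(q)$, uniformly in $q$. If $\|q-\pi\|_1\le\frac12\min_x\pi(x)$, this follows from $|\xi|=\mathcal O(\|q-\pi\|_1)$ and Pinsker's inequality. Otherwise $d(q)$ is bounded below. The expectation is then bounded above, because $q_\rho\ge(1-\rho)\pi$ and $v^{1/2}(1+\ln^2v)$ is bounded on $(0,1]$.

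For $\nu\le1/2$, Taylor's theorem gives $e^{\nu\xi}\le1+\nu\xi+\frac12\nu^2\xi^2e^{|\xi|/2}$. We can therefore fix $\nu>0$ such that

$$\mathbb Ee^{\nu\xi}\le1\quad\text{for every }q.\tag{15}$$

Now assume $\bar f=\mathbb Ef>0$. Under a measure $\mathbb Q$, let $\mathbf s'$ have density $f/\bar f$ with respect to $\pi^N$, and let $\mathbf s$ be a $\rho$-noisy copy of it. Then $\mathbf s$ has density $T_\rho f/\bar f$. Let $q^i$ be the conditional law of $s'_i$ given the first $i-1$ coordinates of $(\mathbf s',\mathbf s)$. It depends only on $s'_1,\dots,s'_{i-1}$. Define

$$L'=\prod_i\frac{q^i(s'_i)}{\pi(s'_i)}=\frac{f(\mathbf s')}{\bar f}\le\frac1{\bar f},\qquad L=\prod_i\frac{(q^i)_\rho(s_i)}{\pi(s_i)}.$$

Applying (15) conditionally, one coordinate at a time, gives $\mathbb E_{\mathbb Q}[L^\nu(L')^{-\sigma\nu}]\le1$. Hence $\mathbb E_{\mathbb Q}L^\nu\le\bar f^{-\sigma\nu}$.

The measure $\mathbb Q_0$ with $d\mathbb Q_0=L^{-1}d\mathbb Q$ is a probability measure. Under it, each $s_i$ has conditional law $\pi$ given the earlier coordinates, so $\mathbf s$ has law $\pi^N$. It follows that $T_\rho f/\bar f=\mathbb E_{\mathbb Q_0}[L\mid\mathbf s]$. By Jensen's inequality,

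$$\mathbb E[(T_\rho f/\bar f)^{1+\nu}]\le\mathbb E_{\mathbb Q_0}L^{1+\nu}=\mathbb E_{\mathbb Q}L^\nu\le\bar f^{-\sigma\nu}.\qquad\square$$

**Lemma 4.** *Let the edges of a graph have independent states $s_e$. Given $\mathbf s$, let $M$ be a matching drawn with probability proportional to $\prod_{e\in M}z_{e,s_e}$, where $z_{e,x}\ge0$. Let $Y_u$ indicate that $M$ covers $u$. Then, summing over ordered pairs,*

$$\sum_{u,v}|\operatorname{Cov}(Y_u,Y_v)|\le20\,\mathbb E|M|.$$

*Proof.* First condition on $\mathbf s$. Let $\xi$ be either some $Y_u$ or some $\mathbf 1_{e\in M}$. Take an independent copy $M'$, with corresponding variables $\xi'$ and $Y'_v$. Then

$$\operatorname{Cov}(\xi,Y_v\mid\mathbf s)=\tfrac12\mathbb E[(\xi-\xi')(Y_v-Y'_v)\mid\mathbf s].$$

The components of $M\triangle M'$ are paths and even cycles. Exchanging $M$ and $M'$ on a component preserves the probability of the pair. Thus, given $M\cap M'$ and $M\triangle M'$, the components are oriented independently and uniformly.

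If $\xi\ne\xi'$, the sign of $\xi-\xi'$ is determined by the orientation of one component. The product above then has conditional mean zero unless $v$ is one of the at most two ends of that component. Therefore

$$\sum_v|\operatorname{Cov}(\xi,Y_v\mid\mathbf s)|\le\Pr(\xi\ne\xi'\mid\mathbf s)=2\operatorname{Var}(\xi\mid\mathbf s).\tag{16}$$

Taking $\xi=Y_u$ and summing over $u$ gives

$$\sum_{u,v}\mathbb E|\operatorname{Cov}(Y_u,Y_v\mid\mathbf s)|\le4\,\mathbb E|M|.\tag{17}$$

Next let $y_v=\mathbb E[Y_v\mid\mathbf s]$ and $m_e=\Pr(e\in M\mid\mathbf s)$. Put

$$\Delta_{e,v}=y_v-\mathbb E[Y_v\mid\mathbf s,\ e\notin M]=\frac{\operatorname{Cov}(\mathbf 1_{e\in M},Y_v\mid\mathbf s)}{1-m_e}.$$

By (16), $\sum_v|\Delta_{e,v}|\le2m_e$.

Reveal the edge states in a fixed order, and let $d_{e,v}$ be the martingale increment of $y_v$ at edge $e$. Since $y_v-\Delta_{e,v}$ does not depend on $s_e$,

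$$d_{e,v}=\mathbb E[\Delta_{e,v}\mid\mathbf s_{\le e}]-\mathbb E[\Delta_{e,v}\mid\mathbf s_{<e}].$$

So $\sum_v|d_{e,v}|$ is at most $4$ and has mean at most $4\,\mathbb Em_e$. By orthogonality of martingale increments,

$$\sum_{u,v}|\operatorname{Cov}(y_u,y_v)|\le\sum_e\mathbb E\Big[\Big(\sum_v|d_{e,v}|\Big)^2\Big]\le16\,\mathbb E|M|.$$

Add this to (17) and apply the law of total covariance. $\square$
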